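\documentclass[11pt,leqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\DeclareMathOperator{\osc}{osc}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\eps}{\varepsilon}
\newcommand{\T}{\mathcal{T}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Solving the prediction with expert advice PDE\\ in quasi-polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
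We study the finite difference scheme of Calder, Drenska and Mosaphir for the
degenerate elliptic equation that governs adversarial prediction with $n$
experts. Their convergence rate assumes a $C^{2,1}$ solution, and their bound
on the computational cost is exponential in $n$. We prove, with no regularity
assumption, that the error at grid spacing $h$ is at most
$C\min\{h^{2/3}\log^7(n/h),\,nh^2\log^{5/2}(n/h)\}$ on all of $\R^n$, where $C$
is an absolute constant. As a consequence, the symmetry-reduced scheme computes
the solution everywhere to accuracy $\eps$ with
$\exp(C\eps^{-3/2}\log^{13}(n/\eps))$ operations. A grid of
$\exp(c\log^2n)$ points is necessary, so at fixed accuracy the true cost of the
method is quasi-polynomial in $n$. We also deduce that the prediction game
converges to its continuum limit even when the number of experts is exponential
in a small power of the expected horizon.
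\end{abstract}

\section{Introduction}

In prediction with expert advice, a player repeatedly selects one of $n$ experts
to follow, while an adversary selects the vector $\vv\in\{0,1\}^n$ of the
experts' gains. Both may randomize. The state $x\in\R^n$ records how far the
player trails each expert, and when the game ends the player pays the regret
$g(x)=\max_ix_i$. We consider the geometric horizon, where the game ends with
probability $\delta$ before each round. The minimax regret $V_\delta$ is then
the unique solution, at bounded distance from $g$, of
\begin{equation}\label{eq:game}
V_\delta(x)=\delta g(x)+(1-\delta)\min_{\alpha}\max_{\vv\in\{0,1\}^n}
\big[V_\delta(x+\vv)-\alpha\cdot\vv\big],
\end{equation}
where $\alpha$ ranges over probability vectors. Drenska and Kohn \cite{DK}
proved that, for fixed $n$ and $\delta\to0$, the rescaled value converges to the
viscosity solution of linear growth of
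\begin{equation}\label{eq:pde}
u-\frac12\max_{\vv\in\{0,1\}^n}\vv^T\nabla^2u\,\vv=g\quad\text{on }\R^n.
\end{equation}

Calder, Drenska and Mosaphir \cite{CDM} approximate \eqref{eq:pde} by the scheme
\begin{equation}\label{eq:scheme}
u_h(x)-\frac12\max_{\vv\in\{0,1\}^n}\nabla_h^2u_h(x,\vv)=g(x),
\end{equation}
where $\nabla^2_hw(x,\vv)=h^{-2}(w(x+h\vv)-2w(x)+w(x-h\vv))$. They work on the
grid $\Z^n_h=(h\Z)^n$. We solve \eqref{eq:scheme} on every translate of this
grid, so that $u_h$ is defined on $\R^n$, with $u_h-g$ bounded.

This paper asks how small $h$ must be when $n$ is large. The answer determines
the cost of the method. By symmetry, a grid point is described by the number of
experts at each level, so a grid with $M$ levels has at most about $n^M$
distinct points. We show that a number of levels that is polylogarithmic in $n$
is enough.

\subsection{Background}

Formulas for $u$ are known for $n\le3$ \cite{GPS,DK}, for $n=4$ \cite{BEZ}, and
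for $n=5$ \cite{CD5,BEK}. The three conjectures on optimal strategies made in
\cite{CDM} have been settled by Calder and Drenska \cite{CD5,CD6}. In
particular, for $n\ge6$ no fixed rank-ordered direction is optimal everywhere,
and so the method behind the known formulas does not continue. It is proved in
\cite{CD6} that $u\in C^{1,1}$ for all $n$, and $C^2$ regularity for $n\ge6$ is
left open.

The analysis of the scheme in \cite{CDM} has three parts. Theorem 2.15 there
gives the error bound $C_n[u]_{C^{k,1}}h^{k-1}$ for $k=2,3$, if this seminorm is
finite. Theorem 2.19 bounds the effect of cutting the domain off at size $T$ by
$C_nT^{-2}\log^2T$. Lemma 3.4 leads to the bound $e^{n+T/h}$ on the size of the
symmetry-reduced grid, and the maximum over $\vv$ contributes a further factor
$2^n$ to the work. The authors conclude that symmetry only delays the curse of
dimensionality.

Rates that do not require a smooth solution go back to Krylov \cite{K97}, who
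introduced the mollification argument that we adapt in
Section~\ref{sec:fixed}; see also \cite{BJ}. For schemes built from pure second
differences, the order $h^{1/2}$ holds for Lipschitz data \cite{K05}, and the
order $h$ holds for weakly nondegenerate equations with constant coefficients
\cite{DoK}. These results are for a fixed dimension and stencil. Logarithmic
dependence on the dimension is familiar from central limit theorems for maxima
\cite{CCK,BO}, where the maximum is replaced by an explicit smooth function and
the sum is compared with a Gaussian vector. In our problem the covariance is
chosen adaptively, and the function that would have to be smoothed is the
unknown value function. We know of no earlier error estimate for
\eqref{eq:scheme} with polylogarithmic dependence on $n$.

\subsection{Main results}

Throughout, $C$ and $c$ are positive absolute constants, whose values may change
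from line to line. In particular, they never depend on $n$.

\begin{theorem}\label{thm:rate}
For all $n\ge2$, $0<h\le\frac12$ and $x\in\R^n$,
\[
-Ch^2\sqrt{\log n}\le u(x)-u_h(x)\le
C\min\Big\{h^{2/3}\log^7(n/h),\ nh^2\log^{5/2}(n/h)\Big\}.
\]
\end{theorem}

The first term in the minimum is our main contribution. To describe its
consequences, let $\osc(x)=\max_ix_i-\min_ix_i$ and let $T=Mh$ for an integer
$M\ge1$. Let $w_{h,T}$ be the function on $\{x\in\Z_h^n:\osc(x)\le T\}$, at
bounded distance from $g$, that solves \eqref{eq:scheme} where $\osc(x)<T$ and
equals $g$ where $\osc(x)=T$. It is determined by its values on the \emph{sector
grid}
\[
\{x\in\Z_h^n:\ T\ge x_1\ge\dots\ge x_n=0\},
\]
and it is the function computed in \cite[Section 3.2]{CDM}.

\begin{theorem}\label{thm:cost}
Let $n\ge2$.
\begin{enumerate}
\item[(i)] For $0<h\le\frac12$ we have
$0\le u_h(x)-w_{h,T}(x)\le n^3e^{-(T-\osc(x))}$ on the domain of $w_{h,T}$.
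\item[(ii)] Let $0<\eps\le\frac12$. For a suitable choice of $h$ and $T$, fixed
point iteration on the sector grid produces, in at most
\[
\exp\big(C\eps^{-3/2}\log^{13}(n/\eps)\big)
\]
arithmetic operations, a table that gives $u(x)$ to within $\eps$ for every
$x\in\R^n$. Each evaluation consists of truncating, rounding and sorting $x$,
and reading one entry.
\item[(iii)] If $n\ge C$ and $w_{h,T}(0)\ge u(0)-1$, then the sector grid has at
least $\exp(c\log^2n)$ points.
\end{enumerate}
\end{theorem}

Theorem~\ref{thm:rate} also controls the game itself.

\begin{corollary}\label{cor:game}
Let $0<\delta\le\frac15$ and $h=\sqrt{\delta/(1-\delta)}$. For all $n\ge2$ and
$x\in\R^n$,
\[
-C\delta^{1/3}\log^7(n/\delta)\le hV_\delta(x/h)-u(x)\le h/3.
\]
Hence the continuum limit holds uniformly in $x$ whenever
$\log n=o(\delta^{-1/21})$.
\end{corollary}

\begin{remark}
The hypothesis of \cite[Theorem 2.15]{CDM} fails for every $n\ge4$, although it
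is asserted there for $n=4$. In linear coordinates $z_1\ge z_2\ge|z_3|$ on the
ordered sector, the four-expert solution \cite{BEZ}, \cite[(2.14)]{CD5} is an
analytic function plus a nonzero multiple of
$\log\coth(z_1/2)\sinh z_1\sinh z_2\sinh z_3$. Thus
$\partial_{z_1}\partial_{z_2}\partial_{z_3}u$ is unbounded near the origin. A
finite $C^{2,1}$ seminorm for some $n>4$ would pass to $n=4$ on sending the
other coordinates to $-\infty$, by Lemma~\ref{lem:remove}(i).
\end{remark}

\begin{remark}
For $n=2$, solving the one-dimensional recurrence gives
$u_h(0)=1/(2\sqrt{2+h^2})$, while $u(0)=1/(2\sqrt2)$. By
Lemma~\ref{lem:remove}(i), it follows that $\|u-u_h\|_\infty\ge ch^2$ for all
$n$. So for fixed $n$ the second bound in Theorem~\ref{thm:rate} is sharp up to
logarithms. Some power of $\log n$ is unavoidable in the first bound, since
$u_h(0)\le1/(2h)$ and $u(0)\ge c\sqrt{\log n}$ \cite{KKW}. We do not claim that
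the exponents $2/3$ and $7$ are optimal.
\end{remark}

We briefly describe the proof. Mollification in $\R^d$ gives an error of about
$dh^2$, so the task is to replace $n$ by a much smaller dimension $d$. We cut
time into polylogarithmically many stages. In each stage, tied experts are
collected into groups, and each group copies the optimal motion of one randomly
chosen member. This is a version of Maurey's empirical method \cite{Pi}.
Sampling alone can miss the few experts who come to lead. We therefore set aside,
at the start, a small random \emph{reserve} of experts for each stage, in the
spirit of sprinkling in percolation \cite{AKS}. The reserve moves independently
until its stage begins. Each group is then taken to be small compared with the
number of reserve experts ahead of it, and these experts make up for the
sampling error. Up to logarithms, accuracy $\eta$ requires $d=\eta^{-2}$ groups,
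and balancing $\eta$ with $h^2\eta^{-2}$ gives $h^{2/3}$.

\subsection{Outline}

Section~\ref{sec:general} treats the scheme for a general convex payoff in a
fixed dimension. Section~\ref{sec:prediction} uses the structure of the maximum
to reduce the dimension, and proves Theorem~\ref{thm:rate}.
Section~\ref{sec:consequences} proves Theorem~\ref{thm:cost} and
Corollary~\ref{cor:game}. Two one-dimensional estimates are deferred to
Appendix~\ref{app}.

\section{Analysis of the scheme for convex payoffs}\label{sec:general}

It is convenient to use the directions $\sigma\in\Sigma^d=\{-1,1\}^d$ and to
include a time scale $0<\beta\le1$. For Lipschitz $f:\R^d\to\R$ consider
\begin{equation}\label{eq:res}
w-\frac\beta2\max_{\sigma\in\Sigma^d}\nabla_h^2w(\cdot,\sigma)=f
\quad\text{on }\R^d.
\end{equation}
With $\rho=\beta/(\beta+h^2)$, this is the fixed point equation
\begin{equation}\label{eq:fp}
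w(x)=(1-\rho)f(x)+\rho\max_{\sigma\in\Sigma^d}
\frac{w(x+h\sigma)+w(x-h\sigma)}2 .
\end{equation}
The right side is an order-preserving contraction on the functions at bounded
distance from $f$. Hence there is a unique solution $R^h_\beta f$ in this class,
and it lies below every supersolution in the class.

We use the following standard facts about the limit; see
\cite[Lemma 2.12 and Theorems 2.13, 2.14]{CDM} and \cite{BS,CIL}. The equation
$w-\frac\beta2\max_\sigma\sigma^T\nabla^2w\,\sigma=f$ has a unique viscosity
solution $R_\beta f$ of linear growth, it lies below every supersolution of
linear growth, and $R_\beta^hf\to R_\beta f$ pointwise as $h\to0$. In the same
way $u_h\to u$.

\begin{definition}
A function $f:\R^d\to\R$ is \emph{admissible} if it is convex, permutation
invariant, nondecreasing in each coordinate, and satisfies
$f(x+s\one)=f(x)+s$ for all $s\in\R$.
\end{definition}

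Admissible functions are $1$-Lipschitz for the norm $|\cdot|_\infty$. Iterating
\eqref{eq:fp} from $w=f$ shows that $R_\beta^h$, and hence $R_\beta$, preserves
convexity, the $1$-Lipschitz property, and admissibility. It also shows that
$R^h_\beta f\ge f$ for convex $f$.

\subsection{Controlled random walks}

An \emph{$h$-walk} from $x\in\R^d$ is a process with $X(0)=x$ and
$X(j)=X(j-1)+h\xi_j\sigma_j$. Here $\sigma_j\in\Sigma^d$ is chosen using the past
and, possibly, auxiliary randomness, and then $\xi_j$ is a fresh uniform sign.
However the directions are chosen, each coordinate is a simple random walk with
step $h$. A \emph{$\beta$-clock} for an $h$-walk is an independent random
variable $\nu$ with $\P(\nu=j)=(1-\rho)\rho^j$ for $j\ge0$, so that
$h^2\E\nu=\beta$. Iterating \eqref{eq:fp} gives
\begin{equation}\label{eq:rep}
R_\beta^hf(x)=\max\big\{\E f(X(\nu)):\ X\text{ is an $h$-walk from }x\big\}.
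\end{equation}
The maximum is attained by always using a direction that is maximal in
\eqref{eq:fp}.

\begin{lemma}\label{lem:walk}
Let $X$ be an $h$-walk from $0$ in $\R^d$.
\begin{enumerate}
\item[(i)] $\E\max_i(\pm X_i(j))\le h\sqrt{2j\log d}$ for either fixed sign, and
$\E|X(j)|_\infty\le h\sqrt{2j\log(2d)}$.
\item[(ii)] If $h^2\le\beta\le1$ and $\nu$ is a $\beta$-clock, then
$\E e^{\pm X_i(\nu)/\sqrt\beta}\le3$, and for $r>0$
\[
\E\big[|X(\nu)|_\infty;\ |X(\nu)|_\infty>r\big]\le6d(r+1)e^{-r/\sqrt\beta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\E e^{\lambda X_i(j)}=\cosh^j(\lambda h)\le e^{j\lambda^2h^2/2}$, and
(i) is the usual bound for a maximum of subgaussian variables. With
$z=h/\sqrt\beta\le1$, summing over the clock gives
\[
\E e^{\pm X_i(\nu)/\sqrt\beta}=\Big(1-\frac{\cosh z-1}{z^2}\Big)^{-1}\le3.
\]
Thus $\P(|X(\nu)|_\infty>t)\le6de^{-t/\sqrt\beta}$, and integration gives (ii).
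\end{proof}

We will also use the following standard inequality, which follows from
$e^{-t}\le1-t+t^2/2$ for $t\ge0$ and Markov's inequality. If $\zeta_l\ge0$ are
independent and $a>0$, then
\begin{equation}\label{eq:tail}
\P\Big(\sum_l\zeta_l\le\sum_l\E\zeta_l-a\Big)
\le\exp\Big(-\frac{a^2}{2\sum_l\E\zeta_l^2}\Big).
\end{equation}

\subsection{A convergence rate in fixed dimension}\label{sec:fixed}

For every function $w$ and integer $j\ge1$, telescoping gives
\begin{equation}\label{eq:average}
\nabla_{jh}^2w(x,\sigma)=\sum_{|l|<j}\frac{j-|l|}{j^2}\,
\nabla_h^2w(x+lh\sigma,\sigma),
\end{equation}
where the weights sum to one.

\begin{lemma}\label{lem:semi}
If $w$ is convex and $\nabla_h^2w(x,\sigma)\le2K$ for all $x\in\R^d$ and
$\sigma\in\Sigma^d$, then
\[
\tfrac12\big(w(x+z)+w(x-z)\big)\le w(x)+K(|z|_\infty+h)^2
\quad\text{for all }x,z\in\R^d.
\]
\end{lemma}

\begin{proof}
Let $z\neq0$ and $j=\lceil|z|_\infty/h\rceil$. The left side is convex in $z$, so
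its maximum over $[-jh,jh]^d$ is attained at a vertex $jh\sigma$. By
\eqref{eq:average}, its value there is at most $w(x)+K(jh)^2$.
\end{proof}

\begin{proposition}\label{prop:fixed}
Let $f:\R^d\to\R$ be convex and $1$-Lipschitz for $|\cdot|_\infty$. Let
$0<\beta\le1$, $0<h\le\frac12$ and $K\ge1$, and suppose that
$R^h_\beta f\le f+\beta K$. Then
\[
R_\beta f\le R_\beta^hf+CK\,d\log(2d)\,h^2\log(1/h).
\]
\end{proposition}

\begin{proof}
Put $w=R_\beta^hf$ and $q=w-f$. By \eqref{eq:res},
\[
0\le\tfrac\beta2\nabla_h^2w(\cdot,\sigma)\le q\le\beta K
\quad\text{for all }\sigma\in\Sigma^d.
\]
Thus Lemma~\ref{lem:semi} applies to $w$. Since $f$ is convex, its conclusion
holds for $q$ as well.

Let $m=\lceil8\log(1/h)\rceil$ and $s^2=8mh^2$, and let $\gamma$ be the density
of $N(0,s^2)$. Let $\T$ denote convolution on $\R$ with the probability density
$h^{-2}(h-|t|)_+$. Lemma~\ref{lem:gauss} provides an even function $\mu$ with
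\begin{equation}\label{eq:mu}
0\le\mu\le2\gamma,\qquad\int\mu\le1+3h^2,\qquad\gamma\le\T\mu+h^3.
\end{equation}
Let $Z\sim N(0,ds^2I_d)$ and define the smooth function $W(x)=\E w(x+Z)$. By
Jensen's inequality and Lemma~\ref{lem:semi},
\begin{equation}\label{eq:W}
w\le W\le w+KS,\qquad
S:=\E(|Z|_\infty+h)^2\le Cd\log(2d)\,h^2\log(1/h).
\end{equation}

Fix $x$ and $\sigma$. Write $Z=Z^\perp+\tau\sigma$, where
$\tau=Z\cdot\sigma/d$ has density $\gamma$ and is independent of $Z^\perp$. The
function $\phi(t)=w(x+Z^\perp+t\sigma)$ is convex and $1$-Lipschitz. So $\phi''$
is a nonnegative measure of mass at most $2$, and
$\T\phi''(t)=\nabla_h^2w(x+Z^\perp+t\sigma,\sigma)$. By \eqref{eq:mu},
\[
\frac\beta2\sigma^T\nabla^2W(x)\sigma
=\frac\beta2\,\E\int\gamma(t)\,\phi''(dt)
\le\E\int q(x+Z^\perp+t\sigma)\mu(t)\,dt+h^3.
\]
The last integral is over a measure that is invariant under
$(Z^\perp,t)\mapsto(-Z^\perp,-t)$. We apply the conclusion of
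Lemma~\ref{lem:semi} to $q$, and then use $\mu\le2\gamma$, to find
\[
\frac\beta2\sigma^T\nabla^2W(x)\sigma\le(1+3h^2)q(x)+2KS+h^3
\le W(x)-f(x)+6KS.
\]
Here we used $q\le K$, $q\le W-f$ and $h^2\le S$. Hence $W+6KS$ is a classical
supersolution of linear growth, and $R_\beta f\le W+6KS\le w+7KS$ by
\eqref{eq:W}.
\end{proof}

\section{Analysis of the scheme for the prediction PDE}\label{sec:prediction}

From now on we fix $n\ge2$ and $0<h\le\frac12$, and we write
\[
\Lambda=\log(n/h)\ge1,\qquad\kappa=\sqrt{2\log n}\ge1.
\]
For nonempty $A\subset\{1,\dots,n\}$ let $x_A=(x_i)_{i\in A}$. We use the symbols
$g$, $U_h=R_1^hg$ and $U=R_1g$ in every dimension up to $n$, the dimension being
that of the argument. All these functions are admissible. Writing
$\sigma=2\vv-\one$, we have $U_h(2x\pm2h\vv)=U_h(2x\pm h\sigma)\pm h$. Therefore
\begin{equation}\label{eq:scaling}
u_h(x)=\tfrac12U_h(2x),\qquad u(x)=\tfrac12U(2x),
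\end{equation}
and it suffices to compare $U$ with $U_h$.

\subsection{Properties of the solutions}

By \eqref{eq:rep}, Lemma~\ref{lem:walk}(i) and \eqref{eq:res},
\begin{equation}\label{eq:basic}
0\le U_h-g\le\kappa,\qquad0\le U-g\le\kappa,\qquad
\nabla_h^2U_h(\cdot,\sigma)\le2\kappa.
\end{equation}
Applying Lemma~\ref{lem:semi} to $U_{h'}$ and sending $h'\to0$ gives
\begin{equation}\label{eq:C11}
\tfrac12\big(U(x+z)+U(x-z)\big)\le U(x)+\kappa|z|_\infty^2,
\end{equation}
which is a form of the $C^{1,1}$ estimate of \cite{CD6}. Next take $h'=h/j$.
Then \eqref{eq:average}, \eqref{eq:res}, Lemma~\ref{lem:semi} and the convexity
of $g$ give
\[
\tfrac12\nabla_h^2U_{h'}(x,\sigma)
\le\sum_{|l|<j}\frac{j-|l|}{j^2}(U_{h'}-g)(x+lh'\sigma)
\le(U_{h'}-g)(x)+\kappa h^2.
\]
Sending $j\to\infty$, we obtain
\begin{equation}\label{eq:super}
\tfrac12\nabla_h^2U(\cdot,\sigma)\le U-g+\kappa h^2.
\end{equation}
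Finally, multiplying the equations for $U_h$ and $U$ by $\beta$ and using
uniqueness gives
\begin{equation}\label{eq:dpp}
U_h=R_\beta^h\big(\beta g+(1-\beta)U_h\big),\qquad U=R_\beta f_\beta,
\quad\text{where }f_\beta:=\beta g+(1-\beta)U.
\end{equation}

The next lemma measures the effect of deleting experts. An estimate of the type
in (i) appears for the continuum solution in \cite[Lemma 3.4]{CD6}.

\begin{lemma}\label{lem:remove}
The following hold for $U_h$, and also for $U$.
\begin{enumerate}
\item[(i)] If $j\in A$, then
$0\le U_h(x)-U_h(x_A)\le3\sum_{i\notin A}e^{(x_i-x_j)/2}$.
\item[(ii)] If $D>0$ and $\bar x_i=\max\{x_i,g(x)-D\}$, then
$0\le U_h(\bar x)-U_h(x)\le3ne^{-D/2}$.
\item[(iii)] If $x_1=g(x)$, and $A$ is a random set that contains $1$ and
satisfies $\P(i\notin A)\le p$ for all $i$, then $\E U_h(x_A)\ge U_h(x)-p\kappa$.
\end{enumerate}
\end{lemma}

\begin{proof}
An $h$-walk can be restricted to the coordinates in $A$, and an $h$-walk in those
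coordinates can be extended to all of them. Moreover
$0\le g(y)-g(y_A)\le\sum_{i\notin A}e^{(y_i-y_j)/2}$. So (i) follows from
\eqref{eq:rep}, Lemma~\ref{lem:walk}(ii) and the Cauchy--Schwarz inequality. For
(ii), use monotonicity and apply (i) to $\bar x$ and to $x$, with
$A=\{i:\bar x_i=x_i\}$ and $x_j=g(x)$.

For (iii), let $X$ be the final position of an optimal walk from $x$, independent
of $A$, and let $I$ be the first index with $X_I=g(X)$. Then
$g(X_A)\ge g(X)-\one_{\{I\notin A\}}(g(X)-X_1)$, and
$\E(g(X)-X_1)=U_h(x)-x_1\le\kappa$. The statements for $U$ follow by sending
$h\to0$.
\end{proof}

For a vector $x$ let $N_x(t)=\#\{i:x_i\ge t\}$. The following is a quantitative
version of the monotonicity of symmetric convex functions under majorization
\cite{MOA}.

\begin{lemma}\label{lem:major}
Let $f$ be admissible on $\R^d$ and $0<\eta\le1$. If $\min_iy_i\ge\min_ix_i$ and
$N_y\ge(1-\eta)N_x$, then $f(y)\ge f(x)-\eta\osc(x)$.
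\end{lemma}

\begin{proof}
Sort $x$ and $y$ in decreasing order. Any subgradient of $f$ at $x$ is a
probability vector. By symmetry and the rearrangement inequality, its decreasing
rearrangement $p$ is again a subgradient at $x$. The piecewise linear function
$\Phi$ with $\Phi(k)=p_1+\dots+p_k$ for $k=0,\dots,d$ is concave and
nondecreasing, with $\Phi(0)=0$ and $\Phi\le1$. Hence
$\Phi(N_y)\ge\Phi(N_x)-\eta$, and
\[
f(y)-f(x)\ge p\cdot(y-x)\ge\int_{x_d}^{x_1}
\big[\Phi(N_y(t))-\Phi(N_x(t))\big]\,dt\ge-\eta\osc(x).\qedhere
\]
\end{proof}

\subsection{Reducing the dimension}

We now analyze a single stage. In the next lemma $A$ is the set of active
experts and $B$ is the reserve. The reserve appears on the right side of
\eqref{eq:stage} but not on the left.

\begin{lemma}\label{lem:stage}
Let $h^2\le\beta\le(3\Lambda)^{-2}$, $0<\eta\le1$ and
$r=h\lceil2\Lambda\sqrt\beta/h\rceil$. Let $y\in\Z_h^n$, let
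$A,B\subset\{1,\dots,n\}$ be disjoint with $A\ne\emptyset$, and set
\[
b_i=\#\{j\in B:\ y_j\ge y_i+2r\}\quad\text{for }i\in A.
\]
There is a rule for choosing the components $\sigma_A$ of each direction, using
only $y_{A\cup B}$ and the current coordinates in $A$, with the following
property. Every $h$-walk $Y$ from $y$ that obeys the rule satisfies, for a
$\beta$-clock $\nu$,
\begin{equation}\label{eq:stage}
\begin{split}
U(y_A)\le{}&\E f_\beta\big(Y_{A\cup B}(\nu)\big)+C\eta\,(1+\osc(y))\\
&+C\Lambda^{5/2}h^2\Big(1+\frac{\osc(y)}h
+\frac\Lambda\eta\sum_{i\in A}\frac1{1+b_i}\Big).
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
Note that $2\Lambda\sqrt\beta\le r\le3\Lambda\sqrt\beta\le1$. So for walks of step
at most $h$, in dimension at most $n$, the tail expectation in
Lemma~\ref{lem:walk}(ii) is at most $12h^2$.

\emph{Step 1: the groups.} The number
$s_i=\max\{1,\lfloor\eta b_i/\Lambda\rfloor\}$ depends on $i$ only through $y_i$,
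and $s_i\ge\eta(1+b_i)/(3\Lambda)$. At each level of $h\Z$, divide the members $i$
of $A$ at that level into groups of size $s_i$ and at most one smaller group.
This gives groups $G_1,\dots,G_d$ of tied experts, where
\begin{equation}\label{eq:d}
d\le1+\frac{\osc(y)}h+\frac{3\Lambda}\eta\sum_{i\in A}\frac1{1+b_i}.
\end{equation}
For $a\in\R^d$ define $\Pi a\in\R^A$ by $(\Pi a)_i=a_l$ when $i\in G_l$. Put
\[
z=y_B-r\one,\qquad F(a)=f_\beta(y_A+\Pi a,\,z).
\]
Thus each group moves as a block, and the reserve is frozen at $z$. The function
$F$ is convex and $1$-Lipschitz for $|\cdot|_\infty$.

\emph{Step 2: sampling.} We claim that
\begin{equation}\label{eq:sample}
R_\beta F(0)\ge U(y_A)-\eta(\osc(y)+2)-Ch^2.
\end{equation}
Let $h'\le h$. Take an $h'$-walk that is optimal for $R^{h'}_\beta f_\beta(y_A)$,
and let $X\in\R^A$ be its position when its clock rings. Choose $i_l\in G_l$
uniformly, independently of each other and of the walk and clock. Set
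$X'_i=X_{i_l}$ for $i\in G_l$. The displacements of the coordinates
$i_1,\dots,i_d$ form an $h'$-walk from $0$ in $\R^d$, and the members of each
group start tied. Hence \eqref{eq:rep} gives
\begin{equation}\label{eq:sample2}
R^{h'}_\beta F(0)\ge\E f_\beta(X',z).
\end{equation}

Condition on $X$, suppose that $|X-y_A|_\infty\le r$, and fix $t\in\R$. Then
$N_{X'}(t)$ is the sum of the independent variables
$\zeta_l=|G_l|\one_{\{X_{i_l}\ge t\}}$, and its mean is $N_X(t)$. Suppose that
$\zeta_l$ is not constant. Then $|G_l|\ge2$, and some $i\in G_l$ has $X_i\ge t$.
Every $j$ counted by $b_i$ satisfies $z_j\ge y_i+r\ge t$. Consequently
\[
|G_l|\le\eta b_i/\Lambda\le\eta N_z(t)/\Lambda.
\]
Let $Q\le N_X(t)$ be the sum of the means of the nonconstant $\zeta_l$. Their
second moments sum to at most $Q\eta N_z(t)/\Lambda$. We apply \eqref{eq:tail} to
them with $a=\eta Q+N_z(t)$. Since $a^2\ge4\eta QN_z(t)$, the inequality
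\begin{equation}\label{eq:dom}
N_{X'}(t)+N_z(t)\ge(1-\eta)N_X(t)
\end{equation}
fails with conditional probability at most $e^{-2\Lambda}$. (If every $\zeta_l$ is
constant, it cannot fail.) By monotonicity it suffices to check \eqref{eq:dom}
when $t$ is a coordinate of $X$. So it holds for all $t$, except with conditional
probability at most $ne^{-2\Lambda}\le h^2$.

When \eqref{eq:dom} holds for all $t$, let $X''$ consist of the $|A|$ largest
entries of $(X',z)$. Then $N_{X''}\ge(1-\eta)N_X$ and
$\min_iX''_i\ge\min_iX_i$. Deleting coordinates does not increase $f_\beta$, by
Lemma~\ref{lem:remove}(i). So Lemma~\ref{lem:major} gives
\[
f_\beta(X',z)\ge f_\beta(X'')\ge f_\beta(X)-\eta(\osc(y)+2r).
\]
On the two exceptional events we use instead
$f_\beta(X',z)\ge f_\beta(X')\ge f_\beta(X)-2|X-y_A|_\infty$, and together they
cost at most $Ch^2$ in expectation. By \eqref{eq:sample2},
\[
R^{h'}_\beta F(0)\ge R^{h'}_\beta f_\beta(y_A)-\eta(\osc(y)+2)-Ch^2.
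\]
Sending $h'\to0$ and using \eqref{eq:dpp} proves \eqref{eq:sample}.

\emph{Step 3: discretization in $\R^d$.} Write $F=\beta F_1+(1-\beta)F_2$, where
$F_1$ comes from $g$ and $F_2$ from $U$. Consider any $h$-walk in $\R^d$, run for
a $\beta$-clock. The mean of $F_1$ increases by at most
$\sqrt{2\beta\log(2d)}\le2\kappa$, by Lemma~\ref{lem:walk}(i). The mean of $F_2$
increases by at most $\kappa h^2$ per step, by \eqref{eq:C11}, and so by at most
$\kappa\beta$ in all. Thus $R^h_\beta F\le F+3\kappa\beta$, and
Proposition~\ref{prop:fixed} yields
\begin{equation}\label{eq:disc}
R_\beta F(0)\le R_\beta^hF(0)+C\Lambda^{5/2}dh^2.
\end{equation}

\emph{Step 4: the rule.} Move the groups as blocks, using the optimal directions
for $R^h_\beta F$. Then $Y_A=y_A+\Pi a$, where $a$ is an $h$-walk with
$\E F(a(\nu))=R_\beta^hF(0)$. However the other coordinates are steered, we have
$Y_B(\nu)\ge z-(|Y(\nu)-y|_\infty-r)_+\one$. Since $f_\beta$ is admissible,
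\[
\E f_\beta\big(Y_{A\cup B}(\nu)\big)\ge R_\beta^hF(0)-12h^2.
\]
Together with \eqref{eq:d}, \eqref{eq:sample} and \eqref{eq:disc}, this proves
\eqref{eq:stage}.
\end{proof}

\subsection{Convergence rates}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
By \eqref{eq:super}, $U+\kappa h^2$ is a supersolution of the equation for $U_h$,
so $U-U_h\ge-\kappa h^2$. Proposition~\ref{prop:fixed} with $f=g$, $\beta=1$ and
$K=\kappa$ gives $U-U_h\le Cnh^2\Lambda^{5/2}$. In view of \eqref{eq:scaling}, it
remains to prove
\begin{equation}\label{eq:goal}
U(x)-U_h(x)\le C\Lambda^{13/2}h^{2/3}.
\end{equation}
Since $U-U_h\le\kappa\le\sqrt{2\Lambda}$, we may assume that
$\Lambda^6h^{2/3}\le c_0$ for a small absolute constant $c_0$. By
Lemma~\ref{lem:remove}(ii) with $D=2\Lambda$, followed by rounding, we may also
assume at a cost of $Ch$ that
\[
x\in\Z_h^n,\qquad\osc(x)\le3\Lambda,\qquad x_1=g(x).
\]

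\emph{Step 1: construction of a walk.} Set
\[
\eta=\Lambda h^{2/3},\quad\theta=\frac1{24\Lambda^3},\quad J_1=\lceil1/h\rceil,
\quad t_k=h^2J_1(1+\theta)^{k-1},\quad\beta_k=\theta t_k=t_{k+1}-t_k.
\]
Let $L$ be the least integer with $t_{L+1}\ge\Lambda$. Since $h\le t_1\le2h$, we
have $L\le C\Lambda^4$. If $c_0$ is small enough, then
\[
L\eta\le\tfrac13,\qquad J_1\ge64\Lambda,\qquad
h^2\le\beta_k\le(3\Lambda)^{-2}\quad\text{for }1\le k\le L.
\]
Give expert $1$ the label $0$. Label the other experts independently, using each
of $1,\dots,L$ with probability $\eta$, and $0$ with the remaining probability.
For $k\ge1$ let $B_k$ be the set of experts with label $k$, and $A_k$ the set with
label less than $k$. Thus $A_{k+1}=A_k\cup B_k$. Let $\nu_k$ be independent
$\beta_k$-clocks, and put $J_{k+1}=J_k+\nu_k$.

We define an $h$-walk $Y$ from $x$, and write $Y^k=Y(J_k)$. For the first $J_1$
steps, all components of the directions are independent uniform signs. Stage $k$,
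for $1\le k\le L$, runs from time $J_k$ to time $J_{k+1}$. In this stage the
components in $A_k$ obey the rule of Lemma~\ref{lem:stage} for
$(\beta,y,A,B)=(\beta_k,Y^k,A_k,B_k)$, and all other components are independent
uniform signs. Let $r_k$ and $b_i^k$ be the corresponding values of $r$ and
$b_i$. Since $h^2\E J_k=t_k\le\Lambda$ for $k\le L$, Lemma~\ref{lem:walk}(i),
applied given the clocks, shows that
\begin{equation}\label{eq:osc}
\E\osc(Y^k)\le C\Lambda.
\end{equation}

\emph{Step 2: the expected number of groups.} We claim that for $1\le k\le L$,
\begin{equation}\label{eq:count}
\E\sum_{i\in A_k}\frac1{1+b_i^k}\le\frac{C\Lambda}\eta.
\end{equation}
We have $\E(h^2\nu_l)^2=2\beta_l^2+\beta_lh^2\le3\beta_l^2$ and
$\sum_{l<k}\beta_l^2\le\theta t_k^2$. So \eqref{eq:tail} gives
\[
\P(h^2J_k<t_k/2)\le e^{-1/(24\theta)}\le1/n,
\]
and this event contributes at most $1$ to \eqref{eq:count}. For the rest of this
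step we condition on clocks with $h^2J_k\ge t_k/2$. Let $S,S_1,\dots,S_n$ be
independent copies of a simple random walk after $J_k$ steps of size $h$, and
define
\[
\overline N(t)=\sum_{j=1}^n\P(x_j+S\ge t).
\]

Given the labels, each coordinate of $Y^k-x$ has the law of $S$. The rules used
before stage $k$ involve only the coordinates in $A_k$. So $Y^k_{A_k}$ is a
function of the common signs $\xi_j$ and the random components assigned to
members of $A_k$. The increments of the members of $B_k$ are $h\xi_j$ times
further independent uniform signs. Hence, given the labels, the coordinates of
$Y^k$ in $B_k$ are independent of each other and of $Y^k_{A_k}$. It follows that
\[
\E\frac{\one_{\{i\in A_k\}}}{1+b_i^k}\le
\E\Big(1+\sum_{j\ne1,i}\chi_j\one_{\{x_j+S_j\ge x_i+S+2r_k\}}\Big)^{-1},
\]
where the $\chi_j$ are further independent Bernoulli variables of mean $\eta$.
If $H$ is a sum of independent Bernoulli variables, then
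\[
\E\frac1{1+H}=\int_0^1\E t^H\,dt\le\int_0^1e^{-(1-t)\E H}\,dt\le\frac2{1+\E H}.
\]
Given $S$, the sum over $j$ above has mean at least
$\eta(\overline N(x_i+S+2r_k)-2)$. As $\eta\le\frac13$, we obtain
\begin{equation}\label{eq:count2}
\E\frac{\one_{\{i\in A_k\}}}{1+b_i^k}\le
\frac2\eta\,\E\frac1{1+\overline N(x_i+S+2r_k)}.
\end{equation}
The integer $l=r_k/h$ satisfies $l^2\Lambda\le9\Lambda^3\theta t_k/h^2\le J_k$.
So Lemma~\ref{lem:shift} allows us to remove the shift by $2r_k$:
\[
\sum_{i=1}^n\E\frac1{1+\overline N(x_i+S+2r_k)}
\le C\sum_{i=1}^n\E\frac1{1+\overline N(x_i+S)}+1.
\]
The last sum equals
\[
\sum_{t\in h\Z}\frac{\overline N(t)-\overline N(t+h)}{1+\overline N(t)}
\le\int_0^n\frac{ds}{1+s}\le\Lambda.
\]
Summing \eqref{eq:count2} over $i$ now proves \eqref{eq:count}.

\emph{Step 3: summing over the stages.} By \eqref{eq:osc} and \eqref{eq:count},
the error terms in \eqref{eq:stage} at stage $k$ have expectation at most
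\[
C\eta\Lambda+C\Lambda^{5/2}h^2\Big(\frac\Lambda h+\frac{\Lambda^2}{\eta^2}\Big)
\le C\Lambda^{5/2}h^{2/3}.
\]
We apply Lemma~\ref{lem:stage} given the labels and the history up to time $J_k$,
and find
\[
\E U(Y^k_{A_k})\le\E\big[\beta_kg(Y^{k+1})+(1-\beta_k)U(Y^{k+1}_{A_{k+1}})\big]
+C\Lambda^{5/2}h^{2/3}.
\]
On the other hand, \eqref{eq:dpp} and \eqref{eq:rep} give
\[
\E U_h(Y^k)\ge\E\big[\beta_kg(Y^{k+1})+(1-\beta_k)U_h(Y^{k+1})\big].
\]
Thus $D_k=\E[U(Y^k_{A_k})-U_h(Y^k)]$ satisfies
$D_k\le(1-\beta_k)D_{k+1}+C\Lambda^{5/2}h^{2/3}$. Also $D_{L+1}\le\kappa$ by
\eqref{eq:basic}, and $\sum_{k\le L}\beta_k\ge\Lambda-1$. Therefore
\[
D_1\le\kappa e^{1-\Lambda}+CL\Lambda^{5/2}h^{2/3}\le C\Lambda^{13/2}h^{2/3}.
\]
Finally we account for the first $J_1$ steps. Jensen's inequality and
Lemma~\ref{lem:remove}(iii) give
$\E U(Y^1_{A_1})\ge\E U(x_{A_1})\ge U(x)-L\eta\kappa$, while \eqref{eq:basic}
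gives $\E U_h(Y^1)\le U_h(x)+\kappa t_1$. Hence
\[
U(x)-U_h(x)\le D_1+\kappa(L\eta+2h),
\]
and \eqref{eq:goal} follows.
\end{proof}

\section{Computational cost and the discrete game}\label{sec:consequences}

\subsection{The sector grid}

A step $\pm h\vv$ changes $\osc(x)$ by at most $h$, so the problem for $w_{h,T}$
refers only to points of its domain. As in \eqref{eq:fp}, it is a fixed point
equation for an order-preserving contraction, with factor $(1+h^2)^{-1}$. In
particular it has a comparison principle, and $w_{h,T}-g$ is invariant under
permutations and under translation by $h\one$.

\begin{proof}[Proof of Theorem~\ref{thm:cost}]
(i) Comparison gives $g\le w_{h,T}\le u_h$. Let
$\psi(x)=\kappa\sum_{i\ne j}e^{x_i-x_j-T}$. For every $\vv\in\{0,1\}^n$,
\[
\tfrac12\nabla_h^2\psi(x,\vv)\le h^{-2}(\cosh h-1)\psi(x)\le\psi(x).
\]
So $w_{h,T}+\psi$ is a supersolution where $\osc(x)<T$. Where $\osc(x)=T$ it is at
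least $g+\kappa\ge u_h$. Hence $u_h-w_{h,T}\le\psi\le n^3e^{\osc(x)-T}$.

(ii) Take $h=c_1\eps^{3/2}\log^{-21/2}(n/\eps)$, with $c_1$ a small absolute
constant. Then $\Lambda\le\log(1/c_1)+C\log(n/\eps)$. By Theorem~\ref{thm:rate}
we can fix $c_1$ so that $\|u-u_h\|_\infty\le\eps/2$ and $6h\le\eps/2$. Let
$M=\lceil5\Lambda/h\rceil$ and $T=Mh$, so that
\[
M\le C\eps^{-3/2}\log^{23/2}(n/\eps).
\]
Given $x\in\R^n$, put $\bar x_i=\max\{x_i,g(x)-2\Lambda\}$ and
$a=\min_i\bar x_i$. Round the coordinates of $\bar x-a\one$ down to $h\Z$ and sort
them, to get a point $y$ of the sector grid with $\osc(y)\le2\Lambda$. By
Lemma~\ref{lem:remove}(ii) and \eqref{eq:scaling}, $|u(x)-a-u(y)|\le4h$. By (i),
$|u_h(y)-w_{h,T}(y)|\le n^3e^{-3\Lambda}\le h$. So if $\widetilde w$ is within
$h$ of $w_{h,T}$, then $a+\widetilde w(y)$ is within $\eps$ of $u(x)$.

Such a $\widetilde w$ is reached after $C\Lambda h^{-2}$ iterations, starting from
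$g$. A point of the sector grid is determined by the number of its coordinates at
each of the levels $h,\dots,Mh$, so there are at most $n^M$ points. At a point
with $\osc(x)<T$ at most $M$ levels are occupied, and up to permutation the
neighbors $x\pm h\vv$ depend only on the number of ones of $\vv$ at each level.
Thus at most $(n+1)^M$ directions have to be examined. Each neighbor is returned
to the sector by sorting and subtracting its least coordinate. The total work is
at most $\Lambda h^{-2}\exp(CM\log n)$, which gives the stated bound.

(iii) A coordinate of an $h$-walk moves by $h$ per step, so \eqref{eq:rep} and
\eqref{eq:scaling} give $w_{h,T}(0)\le u_h(0)\le1/(2h)$. The affine function
$x_n+T$ is at least $g$ on the domain, so it is a supersolution, and
$w_{h,T}(0)\le T$. Since $u(0)\ge c\sqrt{\log n}$ by \cite{KKW} (see also
\cite[Remark 2.9]{CD6}), for $n\ge C$ we get
\[
M=T/h\ge2(u(0)-1)^2\ge c\log n.
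\]
With $M_0=\lceil c\log n\rceil\le M$, the number of points in the sector grid is
\[
\binom{n-1+M}{M}\ge\binom{n-1+M_0}{M_0}\ge(n/M_0)^{M_0}\ge\exp(c\log^2n).\qedhere
\]
\end{proof}

\subsection{The prediction game}

\begin{proof}[Proof of Corollary~\ref{cor:game}]
We have $h\le\frac12$ and $(1-\delta)h^2=\delta$. By \eqref{eq:game}, the function
$hV_\delta(\cdot/h)$ is the fixed point of the order-preserving contraction
\[
\mathcal Gf(x)=\delta g(x)+(1-\delta)\min_\alpha\max_{\vv}
\big[f(x+h\vv)-h\alpha\cdot\vv\big].
\]
For $f=u_h$ and any $\alpha$, the average of the brackets for $\vv$ and
$\one-\vv$ is $\frac12(u_h(x+h\vv)+u_h(x-h\vv))$. So $\mathcal Gu_h\ge u_h$ by
\eqref{eq:scheme}, and hence $hV_\delta(\cdot/h)\ge u_h$. The lower bound now
follows from Theorem~\ref{thm:rate}.

By convexity and \eqref{eq:C11}, $u$ is differentiable, and its gradient is a
probability vector. Let $\phi(t)=u(x+t\vv)$. Letting the step tend to zero in
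\eqref{eq:super} and using \eqref{eq:scaling}, we find that $\phi''(t)\le
2(u-g)(x+t\vv)$ in the sense of distributions. For $t\ge0$ the right side is at
most $2(u-g)(x)+2t$. Integrating twice gives
\[
u(x+h\vv)-h\nabla u(x)\cdot\vv\le u(x)+h^2(u-g)(x)+h^3/3.
\]
The choice $\alpha=\nabla u(x)$ therefore shows that
$\mathcal G(u+h/3)\le u+h/3$, which gives the upper bound.
\end{proof}

\section{Conclusion and future work}

We have shown that the scheme \eqref{eq:scheme} converges at an algebraic rate
with only polylogarithmic dependence on the number of experts, and that its cost
on the sector grid is quasi-polynomial in $n$ at any fixed accuracy. These are
asymptotic statements. The constants and the powers of the logarithm are too
large to certify computations on grids of the sizes used in \cite{CDM}.

We do not know whether the error is at most $Ch^2$ times a power of $\log n$. Our
argument loses at two places, namely the first order sampling error in
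Lemma~\ref{lem:stage} and the factor $d$ in Proposition~\ref{prop:fixed}. It would
also be interesting to treat the finite horizon equation and other symmetric
payoffs, and to decide whether a different algorithm can evaluate $u$ to a fixed
accuracy in time polynomial in $n$.

\appendix
\section{Two one-dimensional estimates}\label{app}

Recall that $\T$ is convolution with $h^{-2}(h-|t|)_+$.

\begin{lemma}\label{lem:gauss}
Let $m\ge1$ be an integer, let $s^2=8mh^2$, and let $\gamma$ be the density of
$N(0,s^2)$. There is an even function $\mu$ on $\R$ such that
\[
0\le\mu\le2\gamma,\qquad\int\mu\le1+3e^{-m/4},\qquad
\gamma\le\T\mu+h^{-1}e^{-m/2}.
\]
\end{lemma}

\begin{proof}
Integration by parts gives $(I-\T)\psi=-\frac{h^2}{12}\mathcal Q\psi''$, where
$\mathcal Q$ is convolution with the probability density $2h^{-4}(h-|t|)_+^3$. So
$(I-\T)^k\gamma(t)$ is $(-h^2/12)^k$ times an average of $\gamma^{(2k)}(t+a)$
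over $|a|\le kh$. With $Z$ a standard normal variable, the usual formula for
Hermite polynomials reads
\[
\gamma^{(2k)}(t)=s^{-2k}\gamma(t)\,\E(t/s+\mathrm iZ)^{2k}.
\]
Since $\E Z^{2k}\le k^k$, Minkowski's inequality bounds the modulus of the
expectation by $(t^2/s^2+k)^k$. For $1\le k\le m$, $|t|\le4mh$ and $|a|\le kh$ we
have $(t+a)^2/s^2+k\le33m/8$ and $\gamma(t+a)\le e^{k/2}\gamma(t)$. For such $k$
and $t$, therefore,
\begin{equation}\label{eq:neumann}
|(I-\T)^k\gamma(t)|\le\Big(\frac1{96m}\cdot\frac{33m}8\cdot e^{1/2}\Big)^k\gamma(t)
\le10^{-k}\gamma(t).
\end{equation}

Let $\mu=\sum_{k=0}^{m-1}(I-\T)^k\gamma$ on $[-4mh,4mh]$, and $\mu=0$ elsewhere.
Then $\mu$ is even, and $0\le\mu\le2\gamma$ by \eqref{eq:neumann}. For
$|t|\le3mh$ the sum telescopes to give $\T\mu=\gamma-(I-\T)^m\gamma$, so that
\[
|\T\mu-\gamma|\le10^{-m}\gamma\le h^{-1}e^{-m/2}.
\]
For $|t|>3mh$ we have $\gamma(t)\le h^{-1}e^{-9m/16}$ and $\T\mu\ge0$. This proves
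the third inequality. Finally,
\[
\int\mu=\int\T\mu\le1+10^{-m}+2\int_{|t|>2mh}\gamma\le1+3e^{-m/4}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:shift}
Let $\Lambda\ge1$, and let $J\ge64\Lambda$ and $l\ge1$ be integers with
$l^2\Lambda\le J$. If $H$ is binomial with parameters $(J,\frac12)$ and
$\psi:\Z\to[0,1]$, then
\[
\E\psi(H+l)\le e^{16}\,\E\psi(H)+e^{-\Lambda}.
\]
\end{lemma}

\begin{proof}
Let $a=\sqrt{J\Lambda/2}$. Hoeffding's inequality gives
$\P(H>J/2+a)\le e^{-\Lambda}$. The hypotheses imply $a+l\le J/4$ and
$l(a+l)\le2J$. So for $0\le k\le J/2+a$,
\[
\frac{\P(H=k)}{\P(H=k+l)}=\prod_{i=1}^l\frac{k+i}{J-k-i+1}
\le\Big(1+\frac{8(a+l)}J\Big)^l\le e^{16}.
\]
Multiply by $\psi(k+l)\P(H=k+l)$ and sum over these $k$.
\end{proof}

\end{document}
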